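# A Short Proof of the Convergence Rates of Radial Basis Function Regularization for Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Valencia and Yuan showed that Gaussian radial basis function regularization is rate optimal for mildly and severely ill-posed linear inverse problems, over both Sobolev and analytic classes. We derive this theorem from two elementary inequalities and a geometric series. One argument covers all four cases and gives both the upper and the lower bound on the risk. It also shows that one of the stated tuning parameters needs a restriction, which we determine exactly. A second short lemma gives the companion theorems for multiquadric and spline kernels, corrected where necessary.

**Keywords:** Gaussian kernel, inverse problem, minimax rate, projection estimator, regularization.

## 1 Introduction

Penalizing the norm induced by a radial basis function is a standard way to estimate a function from noisy data (see, e.g., Wahba (1990); Smola, Schölkopf and Müller (1998)). Suppose that a periodic function $f_0$ is observed through a compact linear operator $A$ in white noise,

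$$dY(t)=(Af_0)(t)\,dt+\epsilon\,dW(t),\qquad t\in[-\pi,\pi].\tag{1}$$

The estimate minimizes a least squares criterion plus $\lambda J(f)$, where $J$ is the squared norm of the reproducing kernel Hilbert space and $\lambda>0$ is a tuning parameter.

For $A$ equal to the identity, the risk of this estimate was studied by Lin and Brown (2004) and Lin and Yuan (2006). Valencia and Yuan (2011), hereafter VY, treated compact $A$. Their main result, Theorem 1, says that the Gaussian kernel attains the minimax rate for four combinations of smoothness and ill-posedness. They prove the cases separately. The bias is bounded through a transcendental first order condition, and the variance through integrals split at the root of another transcendental equation. The matching lower bounds come from minimax theory (see Cavalier (2008)).

We know of no other proof of that theorem, but closely related calculations exist for Gaussian posterior means. Knapik, van der Vaart and van Zanten (2011, 2013) use lemmas on the asymptotics of series. Agapiou, Stuart and Zhang (2014) split the risk at the implicitly defined index where the penalty overtakes the data, and then estimate that index and the resulting integrals. Agapiou and Mathé (2018) give a general theory based on link conditions and qualification.

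For the Gaussian kernel none of these tools is needed. Write $\lambda=e^{-\gamma N^2}$, so that the penalty on the $k$th coefficient is $e^{\gamma(k^2-N^2)}$. Moving $k$ a fixed distance below $N$ makes this exponentially small in $N$, enough to outweigh both the operator and the smoothness weights. The estimate therefore behaves like the projection onto the first $N$ coordinates, with the same explicit $N$ in all four cases. The proof involves no optimization, implicit equation, integral or minimax bound.

Section 2 fixes the notation and Section 3 states the results. The proofs are in Section 4, where the main theorem is complete by the end of Section 4.1.

## 2 Radial Basis Function Regularization in Linear Inverse Problems

We write $u\lesssim v$ if $u\le Cv$, and $u\sim v$ if $u\lesssim v\lesssim u$. Constants may depend on the model, but not on $k$, $\epsilon$ or $\lambda$.

### 2.1 Sequence model

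In the singular bases of $A$, model (1) becomes

$$y_k=b_k\theta_k+\epsilon\xi_k,\qquad k\ge1,$$

where $\theta_k$ are the coefficients of $f_0$ and $\xi_k$ are independent standard normal variables. The singular values satisfy $b_k\sim b(k)$, where $b(x)=x^{-\beta}$ (mildly ill-posed) or $b(x)=e^{-\beta x}$ (severely ill-posed), with $\beta>0$. Put $V(x)=x^{2\beta+1}$ in the first case and $V(x)=e^{2\beta x}$ in the second, so that

$$\sum_{k\le x}b_k^{-2}\sim V(x),\qquad x\ge1.\tag{2}$$

### 2.2 Parameter spaces

The coefficients lie in the ellipsoid

$$\Theta=\Big\{\theta:\sum_{k\ge1}a_k^2\theta_k^2\le Q\Big\},\qquad a_k\sim a(k),$$

where $a(x)=x^\alpha$ (Sobolev) or $a(x)=e^{\alpha x}$ (analytic), with $\alpha,Q>0$.

### 2.3 Radial basis function regularization

The penalty is $\sum_k\gamma_k\theta_k^2$ with $\gamma_k\sim g(k)$. Here $g(x)=e^{\gamma x^2}$ for kernels of Gaussian type, $g(x)=e^{\gamma x}$ for multiquadric type, and $g(x)=x^\gamma$ for Wendland or spline type. As in VY, $\gamma>0$ for the first two and $\gamma>1/2$ for the third. Minimizing $(y_k-b_k\eta)^2+\lambda\gamma_k\eta^2$ over $\eta$ in each coordinate gives

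$$\hat\theta_{k\lambda}=\frac{b_ky_k}{b_k^2+\lambda\gamma_k}.$$

We study the maximal risk

$$\mathcal R(\lambda)=\sup_{\theta\in\Theta}\sum_{k\ge1}\mathbb E(\hat\theta_{k\lambda}-\theta_k)^2.$$

## 3 Main Results

In the theorems, $\epsilon\to0$ and $L=\log(1/\epsilon^2)$. The first is the main theorem of VY.

**Theorem 1** *Let $\gamma_k\sim e^{\gamma k^2}$.*

*(a) (Mildly ill-posed, Sobolev) For $\lambda\sim\exp\big(-\epsilon^{-4/(2\alpha+2\beta+1)}\big)$,*
$$\mathcal R(\lambda)\sim\epsilon^{4\alpha/(2\alpha+2\beta+1)}.$$

*(b) (Mildly ill-posed, analytic) For $\lambda\sim\exp\big(-\gamma L^2/(4\alpha^2)\big)$,*
$$\mathcal R(\lambda)\sim\epsilon^2L^{2\beta+1}.$$

*(c) (Severely ill-posed, Sobolev) For $\lambda\sim\exp(-\kappa L^2)$ with fixed $0<\kappa<\gamma/(4\beta^2)$,*
$$\mathcal R(\lambda)\sim L^{-2\alpha}.$$
*For $\kappa\ge\gamma/(4\beta^2)$, the risk stays bounded away from zero.*

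*(d) (Severely ill-posed, analytic) For $\lambda\sim\exp\big(-\gamma L^2/(2\alpha+2\beta)^2\big)$,*
$$\mathcal R(\lambda)\sim\epsilon^{2\alpha/(\alpha+\beta)}.$$

These are the four rates of VY, for all $\alpha,\beta,\gamma>0$. They are known to be minimax, and Section 4.4 recalls why.

The statement differs from the printed one in two parts. (All comparisons refer to the manuscript of February 2011.) In (a), we restore a minus sign in the exponent of $\epsilon$, as in Table 1 of VY. In (c), VY take $\kappa=1$, which works if and only if $\gamma>4\beta^2$. For $\beta=\gamma=1$, for instance, it gives a risk of order $\epsilon^{-2}$. Their part (c) also prints $b_k\sim k^{-\beta}$, although its heading and proof concern $b_k\sim e^{-\beta k}$. Our proof covers both readings.

For the other two kernels, put

$$s=\gamma+2\beta,\qquad m=\min(\alpha,s).$$

By the *best rate* we mean the order of $\inf_{\lambda>0}\mathcal R(\lambda)$.

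**Theorem 2** *Let $\gamma_k\sim e^{\gamma k}$.*

*(a) (Mildly ill-posed, Sobolev) For $\lambda\sim\exp\big(-\epsilon^{-2/(2\alpha+2\beta+1)}\big)$, we have $\mathcal R(\lambda)\sim\epsilon^{4\alpha/(2\alpha+2\beta+1)}$.*

*(b) (Mildly ill-posed, analytic) For $\lambda\sim\epsilon^p$ with fixed $p>0$,*
$$\mathcal R(\lambda)\sim\epsilon^{2p}+\epsilon^{2\alpha p/\gamma}L^{4\alpha\beta/\gamma}+\epsilon^2L^{2\beta+1}.$$
*This is of order $\epsilon^2L^{2\beta+1}$ whenever $p\ge1$ and $p>\gamma/\alpha$.*

*(c) (Severely ill-posed, Sobolev) For $\lambda\sim\epsilon^2$, we have $\mathcal R(\lambda)\sim L^{-2\alpha}$.*

*(d) (Severely ill-posed, analytic) The best rate is $\epsilon^{2m/(m+\beta)}$, reached at $\lambda\sim\epsilon^{s/(m+\beta)}$.*

The optimal rates are again those of VY, but two of their tuning parameters for $\gamma>\alpha-2\beta$ change. Their choice $p=\gamma/\alpha$ in (b) is rate optimal only if $\gamma\ge\max\{\alpha,4\alpha\beta/(2\beta+1)\}$, and the exponent in their choice of $\lambda$ in (d) is corrected above.

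**Theorem 3** *Let $\gamma_k\sim k^\gamma$ with $\gamma>1/2$.*

*(a) (Mildly ill-posed, Sobolev) The best rate is $\epsilon^{4m/(2m+2\beta+1)}$, reached at $\lambda\sim\epsilon^{2s/(2m+2\beta+1)}$.*

*(b) (Mildly ill-posed, analytic) The best rate is $\epsilon^{4s/(2s+2\beta+1)}$, reached at $\lambda\sim\epsilon^{2s/(2s+2\beta+1)}$.*

*(c) (Severely ill-posed, Sobolev) For $\lambda\sim\epsilon^2L^q$ with fixed $q\in\mathbb R$, we have $\mathcal R(\lambda)\sim L^{-2\alpha}+L^{-q-\gamma}$. This is of order $L^{-2\alpha}$ exactly when $q\ge2\alpha-\gamma$.*

*(d) (Severely ill-posed, analytic) For $\alpha\le2\beta$, the best rate is $\epsilon^{2\alpha/(\alpha+\beta)}$, reached at $\lambda\sim\epsilon^{2\beta/(\alpha+\beta)}L^{-\gamma}$. For $\alpha>2\beta$, it is $\epsilon^{4/3}L^{-2\gamma/3}$, reached at $\lambda\sim\epsilon^{2/3}L^{-\gamma/3}$.*

Part (a) agrees with the rates of VY and with the tuning in their proof. Part (b) shows that no $\lambda$ gives the minimax rate, which VY assert for $\gamma>\alpha-2\beta$. In (c), their choice $q=0$ requires $\gamma\ge2\alpha$; the same risk expression appears in Theorem 4.1 of Agapiou, Stuart and Zhang (2014). In (d), both the threshold and the rates differ from the printed ones.

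## 4 Risk Analysis

Put $t_k=\lambda\gamma_k/b_k^2$. Then

$$\hat\theta_{k\lambda}-\theta_k=\frac{-t_k\theta_k+\epsilon\xi_k/b_k}{1+t_k}.$$

The variance does not depend on $\theta$. The squared bias is linear in the nonnegative numbers $a_k^2\theta_k^2$, whose sum is at most $Q$. This gives the standard identity

$$\mathcal R(\lambda)=QB^2+\epsilon^2S,\qquad B=\sup_{k\ge1}\frac{t_k}{(1+t_k)a_k},\qquad S=\sum_{k\ge1}\frac1{b_k^2(1+t_k)^2}.\tag{3}$$

Replacing $a_k$, $b_k$, $\gamma_k$ or $\lambda$ by a quantity of the same order changes each term in (3) by a uniformly bounded factor. We may therefore take $a_k=a(k)$, $b_k=b(k)$ and $\gamma_k=g(k)$, and read every condition on $\lambda$ as an equality.

### 4.1 Proof of Theorem 1

For either choice of $a$ and of $b$, and for all $x\ge1$ and $h\ge0$,

$$1\le a(x)\le e^{\alpha x},\qquad a(x)\le a(x+h)\le e^{\alpha h}a(x),\qquad 1\le 1/b(x)\le e^{\beta x}.$$

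**Lemma 1** *Let $g(x)=e^{\gamma x^2}$ and $D=(\alpha+2\beta)/\gamma$. If $\lambda=e^{-\gamma N^2}$ for a real number $N\ge D+1$, then*

$$\mathcal R(\lambda)\sim a(N)^{-2}+\epsilon^2V(N).$$

*Proof.* Here $t_k=e^{\gamma(k-N)(k+N)}/b_k^2$. Since $k+N\ge N\ge1$,

$$t_k\le e^{-\gamma DN+2\beta N}=e^{-\alpha N}\le 1/a(N)\le1\qquad\text{for }k\le N-D,\tag{4}$$

$$t_k\ge b_kt_k\ge e^{\gamma(k-N)}\ge1\qquad\text{for }k\ge N.\tag{5}$$

The $k$th term of $B$ is at most $1/a(N)$ for $k\le N-D$, by (4), and at most $1/a(N-D)$ for all other $k$. By (5), the term $k=\lceil N\rceil$ is at least $1/(2a(N+1))$. Hence

$$\frac{e^{-\alpha}}{2a(N)}\le B\le\frac{e^{\alpha D}}{a(N)}.$$

Next, using (4) on the left and (5) on the right,

$$\frac14\sum_{k\le N-D}b_k^{-2}\ \le\ S\ \le\ \sum_{k\le N}b_k^{-2}+\sum_{j\ge0}e^{-2\gamma j}.$$

Both sides are of order $V(N)$, by (2) and because $V(N-D)\sim V(N)\ge1$. Now apply (3). ∎

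Theorem 1 follows by inserting $N=\sqrt{\gamma^{-1}\log(1/\lambda)}$, which tends to infinity in each part. The results are in Table 1.

| Part | $N$ | Order of $a(N)^{-2}$ | Order of $\epsilon^2V(N)$ |
|---|---|---|---|
| (a) | $\gamma^{-1/2}\epsilon^{-2/(2\alpha+2\beta+1)}$ | $\epsilon^{4\alpha/(2\alpha+2\beta+1)}$ | $\epsilon^{4\alpha/(2\alpha+2\beta+1)}$ |
| (b) | $L/(2\alpha)$ | $\epsilon^2$ | $\epsilon^2L^{2\beta+1}$ |
| (c) | $L\sqrt{\kappa/\gamma}$ | $L^{-2\alpha}$ | $\epsilon^{2-4\beta\sqrt{\kappa/\gamma}}$ |
| (d) | $L/(2\alpha+2\beta)$ | $\epsilon^{2\alpha/(\alpha+\beta)}$ | $\epsilon^{2\alpha/(\alpha+\beta)}$ |

Table 1: Squared bias and variance for the Gaussian kernel.

In row (c), the last entry is $o(L^{-2\alpha})$ if $\kappa<\gamma/(4\beta^2)$, and is at least one otherwise. Under the literal reading $b_k\sim k^{-\beta}$, that entry becomes $\epsilon^2L^{2\beta+1}$, and the rate $L^{-2\alpha}$ holds for every $\kappa>0$. This proves Theorem 1. ∎

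The two lower bounds in Lemma 1 use only that one of $1/(1+t)$ and $t/(1+t)$ is at least $1/2$. Dhillon, Foster, Kakade and Ungar (2013) compare ridge regression with projection by the same observation.

### 4.2 Proof of Theorem 2

The other two penalties grow more slowly, so we split where $t_k$ crosses one, as Agapiou, Stuart and Zhang (2014) do. The risk gains a term $\lambda^2$, which is the familiar saturation of Tikhonov regularization (see, e.g., Agapiou and Mathé (2018)).

**Lemma 2** *Let $g(x)=e^{\gamma x}$, or $g(x)=x^\gamma$ with $\gamma>1/2$. If $\lambda=b(N)^2/g(N)$ for a real number $N\ge1$, then*

$$\mathcal R(\lambda)\sim\lambda^2+a(N)^{-2}+\epsilon^2V(N).$$

*Proof.* The function $u=g/b^2$ is increasing, and $t_k=\lambda u(k)=u(k)/u(N)$. Thus $t_k\le1$ for $k\le N$ and $t_k\ge1$ for $k\ge N$.

The terms $k=1$ and $k=\lceil N\rceil$ give $B\gtrsim\lambda+1/a(N)$. Conversely, the $k$th term of $B$ is at most $1/a(N)$ for $k>N$, and at most $\lambda u(k)/a(k)$ for $k\le N$. The function $u/a$ has the form $x^ce^{c'x}$, so it is monotone beyond some fixed point. Hence $u(k)/a(k)\le C+u(N)/a(N)$ for $k\le N$, and $B\sim\lambda+1/a(N)$.

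By (2), the terms of $S$ with $k\le N$ have a sum of order $V(N)$. The others contribute at most

$$\sum_{k>N}(b_kt_k)^{-2}=b(N)^{-2}\sum_{k>N}\Big(\frac{b(k)}{b(N)}\Big)^2\Big(\frac{g(N)}{g(k)}\Big)^2.$$

Both ratios are at most one. If $b$ or $g$ is exponential, the last sum is bounded by a fixed geometric series. If both are powers, it is at most $\sum_{k>N}(N/k)^{2\gamma}\le1+N/(2\gamma-1)$. In either case the display is $\lesssim V(N)$. Now apply (3). ∎

Values $\lambda>1/u(1)$ are not covered by the lemma, but they give $t_1>1$ and so $\mathcal R(\lambda)\gtrsim1$. They play no part in the best rate. To find that rate we use the following fact: if a positive decreasing function and a positive increasing function agree at a point, their sum there is at most twice its infimum.

Now let $g(x)=e^{\gamma x}$. In the mildly ill-posed case, $\lambda=N^{-2\beta}e^{-\gamma N}$, so $N\sim\log(1/\lambda)$.

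(a) We have $N\sim\epsilon^{-2/(2\alpha+2\beta+1)}$, and $\lambda^2\lesssim N^{-2\alpha}\sim\epsilon^2N^{2\beta+1}$.

(b) We have $N\sim L$, and $a(N)^{-2}=(\lambda N^{2\beta})^{2\alpha/\gamma}\sim\epsilon^{2\alpha p/\gamma}L^{4\alpha\beta/\gamma}$.

In the severely ill-posed case, $\lambda=e^{-sN}$.

(c) We have $N=L/s$, and the three terms have orders $\epsilon^4$, $L^{-2\alpha}$ and $\epsilon^{2\gamma/s}$.

(d) The risk is of order $e^{-2mN}+\epsilon^2e^{2\beta N}$, and these terms agree at $N=L/(2m+2\beta)$. ∎

### 4.3 Proof of Theorem 3

We apply Lemma 2 with $g(x)=x^\gamma$. In the mildly ill-posed case, $\lambda=N^{-s}$.

(a) The risk is of order $N^{-2m}+\epsilon^2N^{2\beta+1}$, and these terms agree at $N=\epsilon^{-2/(2m+2\beta+1)}$.

(b) Since $e^{-2\alpha N}\lesssim N^{-2s}$, the same calculation applies with $s$ in place of $m$.

In the severely ill-posed case, $\lambda=N^{-\gamma}e^{-2\beta N}$. Thus $N\sim\log(1/\lambda)$ and $\epsilon^2V(N)=\epsilon^2/(\lambda N^\gamma)$.

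(c) We have $N\sim L$, and the three terms have orders $\epsilon^4L^{2q}$, $L^{-2\alpha}$ and $L^{-q-\gamma}$.

(d) If $\alpha\le2\beta$, then $\lambda\le e^{-\alpha N}$. The risk is of order $e^{-2\alpha N}+\epsilon^2e^{2\beta N}$, and these terms agree at $N=L/(2\alpha+2\beta)$.

If $\alpha>2\beta$, then $e^{-\alpha N}\lesssim\lambda$, and the risk is of order $\lambda^2+\epsilon^2V(N)$. These terms agree when $\lambda^3N^\gamma=\epsilon^2$, that is, when $6\beta N+2\gamma\log N=L$. Then $N\sim L$ and $\lambda\sim\epsilon^{2/3}L^{-\gamma/3}$. ∎

### 4.4 Minimax optimality

None of the proofs above uses a minimax bound. For completeness, we recall why no estimator improves on the rates of Theorem 1. The argument is Assouad's (see Tsybakov (2009), Chapter 2).

For small $\epsilon$, let $N\ge1$ solve $a(N)^{-2}=\epsilon^2V(N)$, and call the common value $\rho$. Then $N=\epsilon^{-2/(2\alpha+2\beta+1)}$ in case (a), $N\sim L$ in cases (b) and (c), and $N=L/(2\alpha+2\beta)$ in case (d). In each case $\rho$ has the order given in Theorem 1.

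Draw $\theta_k=\pm c\epsilon/b_k$ with independent fair signs for $k\le N$, and set $\theta_k=0$ for $k>N$. By (2),

$$\sum_ka_k^2\theta_k^2\lesssim c^2a(N)^2\epsilon^2V(N)=c^2,$$

so $\theta\in\Theta$ for a small fixed $c>0$. By independence, the Bayes rule for the sign of $\theta_k$ is the sign of $y_k$, which errs with probability $\mathbb P(\xi_1>c)$. An estimate of $\theta_k$ with the wrong sign has squared error at least $c^2\epsilon^2/b_k^2$. Every estimator therefore has average risk, and hence maximal risk, at least

$$c^2\,\mathbb P(\xi_1>c)\,\epsilon^2\sum_{k\le N}b_k^{-2}\sim\rho.\qquad∎$$
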